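\documentclass{amsart}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MTP}{\ensuremath{\mathrm{MTP}_2}}
\newcommand{\Dmin}{D_{\min}}
\newcommand{\hK}{\widehat K}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hE}{\widehat E}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\hT}{\widehat\Theta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Limits of sparsifying the maximum likelihood graph]{Limits of Sparsifying the Maximum Likelihood Graph under Total Positivity}
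\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A natural way to learn a sparse network of positively dependent variables is to compute the Gaussian maximum likelihood estimator (MLE) under total positivity (\MTP{}), delete edges, and refit. The recent Spectral-\MTP{} method does this by spectral sparsification. We determine the worst-case accuracy of this approach for $d$ variables and $n$ samples, as $d\to\infty$ with $\log d\ll n\le d^{2-\alpha}$ for a fixed $\alpha>0$. We construct \MTP{} forests for which, with high probability, every Gaussian model supported on the graph of the unpenalized MLE has Kullback--Leibler error at least of order $d\sqrt{\log d/n}$. The forests can be chosen well conditioned, or alternatively of maximum degree three. The MLE itself attains this order for every \MTP{} model, whereas the Chow--Liu tree attains $d\log d/n$ on forests. Thus no choice of sparsifier, tuning rule or refit improves the worst-case rate. The obstruction is that the MLE omits true edges, and we determine the worst-case number omitted at each strength between $\sqrt{\log d/n}$ and a small constant. In particular, its recall can be arbitrarily small on a sparse model whose graph is recovered exactly by two rounds of covariance thresholding.
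\end{abstract}
\maketitle

\section{Introduction}

Gaussian graphical models describe the dependence among $d$ variables by the nonzero entries of a precision matrix. When the dependence is positive, one can impose multivariate total positivity of order two (\MTP{}), and the maximum likelihood estimator (MLE) then exists from two observations without any penalty \citep{SH,LUZ}. Its graph, the \emph{ML graph}, usually has many spurious edges. It is therefore tempting to treat it as a list of candidates from which the true edges can be selected.

\citet{EAR} make this selection with the spectral sparsifier of \citet{BSS}, followed by a refit. Their estimator, Spectral-\MTP{}, stays close to the MLE in Kullback--Leibler (KL) divergence. In their simulations the ML graph contains about $95\%$ of the true edges, and sparsifying it improves the test likelihood. They prove consistency in fixed dimension and leave the case $d\to\infty$ open. This raises the question of how much a better sparsifier could gain. Since a model with $O(d)$ edges has few parameters, one might hope for KL error of order $d\log d/n$ from $n$ samples when the truth is that sparse.

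We show that this is impossible, even for a sparsifier that knows the true distribution. Write $t=\sqrt{\log d/n}$, and let $d\to\infty$ with $\log d\ll n\le d^{2-\alpha}$. The following statements hold with probability tending to one.
\begin{itemize}
\item For every \MTP{} truth, the MLE has KL error $O(dt)$, and so does Spectral-\MTP{} with $O(d/t)$ edges (Theorem~\ref{thm:upper}).
\item There are \MTP{} forests for which every Gaussian model supported on the ML graph has KL error $\Omega(dt)$ (Theorem~\ref{thm:forests}). The Chow--Liu tree has error $O(dt^2)$ on the same data.
\item For $\rho$ between $t$ and a small constant, the worst-case number of true edges with partial correlation at least $\rho$ that the ML graph omits is of order $dt/\rho^2$. Its recall can be below any fixed positive number on a well-conditioned model with $O(d)$ edges, all of which are easy to find (Corollary~\ref{cor:missing} and Theorem~\ref{thm:recall}).
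\end{itemize}
The proofs show that the spurious edges displace true ones. Together they create a weak fitted covariance between most pairs of variables. A variable with many weak neighbors amplifies this covariance, until the fit overshoots a genuine correlation. The optimality conditions then remove the corresponding edge.

\paragraph{Related work.}
\citet{SH} proposed thresholding the MLE and refitting, a procedure to which our lower bounds also apply. They proved consistency in fixed dimension, where the ML graph therefore contains all true edges with probability tending to one. They also proved high-dimensional recovery when the truth has a single edge.

The closest precedent is the work of \citet{SGJ}. They bound the symmetrized KL error of the MLE by a multiple of $dt/(1-r_{\max})$, where $r_{\max}$ is the largest true correlation, and show that the order $dt$ is minimax for this loss when $d$ grows polynomially faster than $n$. For the identity covariance they show that the MLE has symmetrized error and top covariance eigenvalue at least of order $d/\sqrt n$. That error disappears when all edges are deleted, so it does not limit sparsification. Our upper bound adapts their argument and removes the dependence on $r_{\max}$. Our lower bounds start from their observation that the fitted covariance is inflated because it dominates the sample covariance entrywise.

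\citet{WRU} and \citet{KKMM} learn \MTP{} graphs without computing the MLE, and \citet{WGTAB} prove the guarantee for the tree of \citet{CL} that we use as a benchmark. Spectral sparsification of Laplacian-constrained models is studied by \citet{EAR2}. That method starts from a different estimator, which we do not treat.

\section{Background}

\subsection{Gaussian \MTP{} models and their likelihood}
By an \emph{$M$-matrix} we mean a symmetric positive definite matrix with nonpositive off-diagonal entries. A Gaussian distribution is \MTP{} exactly when its precision matrix is an $M$-matrix. The inverse of an $M$-matrix is entrywise nonnegative, and marginals of \MTP{} Gaussians are \MTP{} \citep[Section~2.3]{SH}.

For a symmetric matrix $K$, let $E(K)$ be the set of pairs $\{i,j\}$ with $i\ne j$ and $K_{ij}\ne0$. Between matrices, $\le$ is the entrywise order and $\preceq$ is the Loewner order. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

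The truth is $\mathcal N(0,\Sigma)$ on $V=\{1,\dots,d\}$, where $K^\star=\Sigma^{-1}$ is an $M$-matrix. Its edge set is $E^\star=E(K^\star)$, and its partial correlations are $\rho_{ij}=-K^\star_{ij}/(K^\star_{ii}K^\star_{jj})^{1/2}$. From $n$ independent observations we form $S=n^{-1}\sum_{m}X^{(m)}X^{(m)\top}$. The MLE $\hK$ maximizes
\[
\ell(K;S)=\log\det K-\tr(KS)
\]
over $M$-matrices. It exists almost surely for $n\ge2$. With $\hS=\hK^{-1}$ and $\hE=E(\hK)$, it satisfies
\begin{equation}\label{eq:kkt}
\hS\ge S,\qquad \hS_{ij}=S_{ij}\quad\text{if } i=j \text{ or } \{i,j\}\in\hE
\end{equation}
\citep[Proposition~2.2 and Theorem~3.5]{LUZ}.

We write $D(K\|K')$ for the KL divergence $D_{\mathrm{KL}}(\mathcal N(0,K^{-1})\,\|\,\mathcal N(0,K'^{-1}))$. If $\mu_i$ are the eigenvalues of $K'K^{-1}$, then
\begin{equation}\label{eq:kl}
2D(K\|K')=\sum_i(\mu_i-1-\log\mu_i).
\end{equation}
The \emph{KL error} of an estimate $K$ is $D(K^\star\|K)=\frac12(\ell(K^\star;\Sigma)-\ell(K;\Sigma))$. It is half the expected loss in $\ell$ on test data.

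\subsection{Estimators supported on the ML graph}
Given $\varepsilon\in(0,1)$, Spectral-\MTP{} computes an $M$-matrix $\widetilde K$ with $O(d/\varepsilon^2)$ edges such that
\begin{equation}\label{eq:sparsifier}
E(\widetilde K)\subseteq\hE,\qquad (1-\varepsilon)\hK\preceq\widetilde K\preceq(1+\varepsilon)\hK
\end{equation}
\citep[Section~3]{EAR}. The refit $\widetilde K^{\mathrm{MLE}}$ maximizes $\ell(\cdot\,;S)$ over $M$-matrices with edges in $E(\widetilde K)$. The KL error of either estimate is at least
\[
\Dmin:=\inf\{D(K^\star\|K):K\succ0,\ E(K)\subseteq\hE\}.
\]
This infimum places no restriction on the number of retained edges or on their signs, and the choice of $K$ may depend on the truth. A lower bound on $\Dmin$ therefore covers every way of pruning and refitting the MLE, including refits on fresh data.

Throughout, $t=\sqrt{\log d/n}$. For the lower bounds we fix $\alpha\in(0,1)$ and any sequence $n=n(d)$ with
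\begin{equation}\tag{R}\label{eq:regime}
d\to\infty,\qquad n/\log d\to\infty,\qquad n\le d^{2-\alpha}.
\end{equation}
Then $t\to0$ and $dt\ge d^{\alpha/2}$. A \emph{sequence of models} consists of one \MTP{} Gaussian for each sufficiently large $d$, and \emph{whp} means with probability tending to one. A model is \emph{well conditioned} if its variances are one and the eigenvalues of its covariance matrix lie in $[1/5,5]$.

\section{The error of sparsified maximum likelihood}\label{sec:main}

We begin with a finite-sample guarantee, which needs no assumption on the sparsity or conditioning of the truth. All proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $K^\star$ be any $M$-matrix, let $d\ge3$, and suppose $t\le1/36$. With probability at least $1-1/d$,
\begin{equation}\label{eq:jeffreys}
D(K^\star\|\hK)+D(\hK\|K^\star)\le11\,dt,
\end{equation}
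and for all $\varepsilon\in(0,1/2]$ and all $M$-matrices $\widetilde K$ satisfying \eqref{eq:sparsifier},
\[
\max\bigl\{D(K^\star\|\widetilde K),\,D(K^\star\|\widetilde K^{\mathrm{MLE}})\bigr\}\le \tfrac12 d\varepsilon^2+14\,dt .
\]
\end{theorem}

Taking $\varepsilon=\sqrt t$ gives error $O(dt)$ with $O(d/t)$ edges. Our main result shows that this error cannot be improved in order, even on forests.

\begin{theorem}[Lower bound for all sparsifiers]\label{thm:forests}
Assume \eqref{eq:regime}. There is $c=c(\alpha)>0$ such that each of the following holds for some sequence of \MTP{} models whose graphs are forests.
\begin{enumerate}
\item[(a)] The models are well conditioned, and $\Dmin\ge c\,dt$ whp.
\item[(b)] The maximum degree is three, and $\Dmin\ge c\,dt$ whp.
\item[(c)] For any prescribed $\tau\in(0,1)$: the models are well conditioned, the maximum degree is bounded in terms of $\tau$ alone, and $\Dmin\ge d\,t^{1+\tau}$ whp.
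\end{enumerate}
\end{theorem}

In cases (a) and (b), the two theorems give
\[
c\,d\sqrt{\frac{\log d}{n}}\;\le\;\Dmin\;\le\;D(K^\star\|\hK)\;\le\;11\,d\sqrt{\frac{\log d}{n}}\qquad\text{whp}.
\]
The best possible sparsifier thus gains at most a constant factor over the unsparsified MLE.

\begin{remark}[Comparison with Chow--Liu]
These models are easy to learn by other means. For every Gaussian that is Markov to a tree, the best distribution on the Chow--Liu tree has KL error $O(dt^2)$ with probability at least $1-1/d$ \citep[Theorem~3.2]{WGTAB}. By the chain rule, fitting its parameters adds at most one bivariate KL error per vertex, and each is $O(t^2)$ on the event \eqref{eq:event} below. Restricting to the ML graph therefore loses a factor of order at least $\sqrt{n/\log d}$ in cases (a) and (b).
\end{remark}

\subsection{Edges missing from the ML graph}
Under total positivity the costs of omitted edges add up, whatever the conditioning.

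\begin{lemma}\label{lem:missing}
For every $M$-matrix $K^\star$ and every $K\succ0$,
\[
D(K^\star\|K)\ge\frac1{16}\sum_{\{i,j\}\in E^\star\setminus E(K)}\rho_{ij}^2 .
\]
\end{lemma}

Applying the lemma to $K=\hK$ and using \eqref{eq:jeffreys} limits the number of false negatives.

\begin{corollary}\label{cor:missing}
Under the assumptions of Theorem~\ref{thm:upper}, the following holds with probability at least $1-1/d$. For every $\rho>0$, the ML graph omits at most $176\,dt/\rho^2$ edges with $\rho_{ij}\ge\rho$.
\end{corollary}

Sample correlations are uniformly accurate to order $t$, so one might expect that no edge much stronger than $t$ is lost. In fact the corollary is sharp.

\begin{theorem}[False negatives]\label{thm:recall}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] There is $c=c(\alpha)>0$ such that, for every sequence $\rho\in[t,c]$, some sequence of well-conditioned \MTP{} models has whp at least $c\,dt/\rho^2$ edges with $\rho_{ij}\ge\rho$ outside the ML graph.
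\item[(b)] For every $\zeta\in(0,1)$ there is a sequence of well-conditioned \MTP{} models with $|E^\star|\asymp d$, maximum degree $O(t^{-1/2})$, and $\rho_{ij}=\Omega(\sqrt t)$ on all edges, such that
\[
|\hE\cap E^\star|\le\zeta\,|E^\star|\qquad\text{whp}.
\]
For these models, two rounds of thresholding entries of $S$ recover $E^\star$ exactly whp. The implied constants depend only on $\alpha$ and $\zeta$.
\end{enumerate}
\end{theorem}

The strength $\sqrt t=(\log d/n)^{1/4}$ in (b) is the largest possible. If $|E^\star|\asymp d$ and $\min_{E^\star}\rho_{ij}/\sqrt t\to\infty$, then the recall tends to one by Corollary~\ref{cor:missing}.

\section{Construction of the examples}\label{sec:construction}

All our examples consist of many independent copies of a small model. We call a sequence of models a \emph{block sequence} if there is a set $V_0\subseteq V$ of size $p\ge d/4$ such that the marginal on $V_0$ is well conditioned, and $\Gamma:=\Sigma_{V_0V_0}$ is block diagonal with $N\ge d^{\alpha/3}$ blocks of a common size $s$. Put
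\[
\hG=\hS_{V_0V_0},\qquad\Theta=\Gamma^{-1},\qquad\hT=\hG^{-1}.
\]
Both $\Theta$ and $\hT$ are $M$-matrices. The MLE is always computed from all $d$ variables.

\subsection{A floor under the fitted covariances}
Although different blocks are independent, the MLE correlates most of their variables.

\begin{proposition}\label{prop:floor}
Assume \eqref{eq:regime} and let $\zeta\in(0,1)$. There is $c_0=c_0(\alpha,\zeta)\in(0,1)$ such that, for every block sequence, whp there is $U\subseteq V_0$ with $|U|\ge(1-\zeta)p$ and
\[
\hS_{ij}\ge c_0t\qquad\text{for all }i,j\in U .
\]
\end{proposition}

It matters that the bound holds for \emph{all} pairs in $U$. We will use it on pairs within a block, which form a vanishing fraction of all pairs. The proof first bounds the average of $\hG$ over every large rectangle, using a change of measure. It then uses the sign pattern of $\hT$ to show that individual entries dominate constant multiples of such averages.

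\subsection{Amplification at hubs}
Since $\hT\hG=I$, we have
\begin{equation}\label{eq:regression}
\hG_{hj}=\sum_{i\ne h}\beta_{hi}\hG_{ij}\quad(j\ne h),\qquad\beta_{hi}:=-\hT_{hi}/\hT_{hh}\ge0 .
\end{equation}
A vertex with a large sum of regression coefficients therefore multiplies the floor. Such a sum can be large in a well-conditioned model, as the following example shows.

Let $k\ge2$, $b\ge4$ and $0<r\le1/k$. The \emph{hub model} $\mathcal H(k,b,r)$ has $k$ \emph{hubs} with covariance $\Omega=(1-r)I+r\one\one^\top$. Each hub $h$ has its own set $\mathcal L_h$ of $b$ \emph{leaves}
\[
X_i=b^{-1/2}X_h+(1-1/b)^{1/2}\,\xi_i,\qquad i\in\mathcal L_h,
\]
where the $\xi_i$ are standard normal and independent of each other and of the hubs. The model has $s=k(b+1)$ variables, and its precision matrix has the quadratic form
\[
x_{\mathrm{hubs}}^\top\Omega^{-1}x_{\mathrm{hubs}}+\frac b{b-1}\sum_h\sum_{i\in\mathcal L_h}(x_i-b^{-1/2}x_h)^2 .
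\]
The spectrum of $\Omega$ lies in $[1/2,2)$. Hence the precision matrix has norm at most $2+\frac43\cdot2<5$, and the covariance has norm at most $2\|\Omega\|+1<5$. The precision entry between a hub and one of its leaves is less than $-b^{-1/2}$. Between two hubs it is $-r/((1-r)(1+(k-1)r))\le-r/2$. So the model is \MTP{} and well conditioned, and each of its $\binom k2$ \emph{hub edges} has partial correlation greater than $r/10$.

\begin{proposition}\label{prop:hubs}
Assume \eqref{eq:regime} and let $\zeta\in(0,1)$. There is $c_1=c_1(\alpha,\zeta)\in(0,10^{-7})$ with the following property. Consider a block sequence in which $V_0$ is partitioned into sets $\{h\}\cup\mathcal L_h$, each consisting of one hub and $b$ leaves, where
\[
\Theta_{hi}\le-b^{-1/2}\quad(i\in\mathcal L_h),\qquad 9/c_1\le b\le c_1/t .
\]
Then whp there is a set $H$ containing at least a fraction $1-\zeta$ of the hubs such that, for all distinct $h,h'\in H$,
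\[
\hS_{hh'}\ge3c_1bt,\qquad\text{and}\qquad \{h,h'\}\notin\hE\ \text{ if }\ \Sigma_{hh'}\le c_1bt .
\]
In particular, if the blocks are copies of $\mathcal H(k,b,r)$ with $r\le c_1bt$, then whp the ML graph contains at most a fraction $2\zeta$ of the hub edges.
\end{proposition}

With $k=2$ and $b\asymp1/t$, the graph is a forest that loses order $dt$ edges of constant strength. With $k$ a large multiple of $b\asymp t^{-1/2}$, most edges are hub edges and the recall is small. To bound the degrees, we replace each star by a tree.

\section{Discussion}

In the regime \eqref{eq:regime}, the best worst-case KL error available by sparsifying the \MTP{} MLE is of order $d\sqrt{\log d/n}$. This holds both over all \MTP{} models and over forests, and Spectral-\MTP{} with $\varepsilon=\sqrt t$ attains it. To reach the faster rate on all forests, a method must change the initial estimator or be allowed to add edges to the ML graph.

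\paragraph{Limitations.}
The lower bounds are asymptotic and their constants are very small, so they make no prediction at the sample sizes in the experiments of \citet{EAR}. They are worst-case statements, and sparsification can help greatly on particular models. They concern the unpenalized MLE, and do not cover Spectral-\MTP{} applied to other inputs. When both the degree and the condition number are bounded, our upper and lower bounds differ by a factor $t^{-\tau}$, and we do not know the exact rate for a given degree bound.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the finite-sample bounds}

Let $d\ge3$ and $\delta:=9t\le1/4$, and let $\mathcal E$ be the event that
\begin{equation}\label{eq:event}
|v^\top(S-\Sigma)v|\le\delta\,v^\top\Sigma v\quad\text{for all $v$ with at most two nonzero entries.}
\end{equation}
The singular values of an $n\times2$ standard Gaussian matrix lie within $\sqrt2+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ \citep[Theorem~II.13]{DS}. Apply this to each whitened pair of variables with $u=\sqrt{6\log d}$. Since $\sqrt2+u\le4t\sqrt n$ and $8t+16t^2\le\delta$, a union bound gives $\mathbb P(\mathcal E)\ge1-1/d$. For variables of unit variance, taking $v=e_i\pm e_j$ shows that on $\mathcal E$
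\begin{equation}\label{eq:entrywise}
|S_{ij}-\Sigma_{ij}|\le9t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work on $\mathcal E$. Every $M$-matrix $K$ is a sum of matrices $vv^\top$ in which $v$ has at most two nonzero entries \citep{BCPT}. Explicitly, with $y=K^{-1}\one>0$,
\[
K=\sum_{i<j}|K_{ij}|\,y_iy_j\Bigl(\frac{e_i}{y_i}-\frac{e_j}{y_j}\Bigr)\Bigl(\frac{e_i}{y_i}-\frac{e_j}{y_j}\Bigr)^{\!\top}+\sum_i\frac{e_ie_i^\top}{y_i}.
\]
So \eqref{eq:event} gives, for all $M$-matrices $K$ simultaneously,
\begin{equation}\label{eq:trace}
|\tr(K(S-\Sigma))|\le\delta\tr(K\Sigma)\le\tfrac43\delta\tr(KS).
\end{equation}
By \eqref{eq:kkt}, $\tr(K^\star\hS)\le\tr(K^\star S)\le(1+\delta)d$. Also $\tr(\hK S)=d$, whence $\tr(\hK\Sigma)\le(1+\frac43\delta)d$. The left side of \eqref{eq:jeffreys} equals $\frac12(\tr(K^\star\hS)+\tr(\hK\Sigma))-d$, which is at most $\frac76\delta d\le11dt$.

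Next, \eqref{eq:kkt} and \eqref{eq:sparsifier} give $\tr(\widetilde KS)=\tr(\widetilde K\hS)\le\frac32d$ and
\[
\ell(\hK;S)-\ell(\widetilde K;S)=2D(\hK\|\widetilde K)\le d\varepsilon^2 .
\]
The last step is the bound of \citet{EAR}, and follows from \eqref{eq:kl} because $x-\log(1+x)\le x^2$ for $|x|\le1/2$. The refit has likelihood at least that of $\widetilde K$. It maximizes over a cone, so $\tr(\widetilde K^{\mathrm{MLE}}S)=d$. For either estimate $K$, using $\ell(K^\star;S)\le\ell(\hK;S)$ and \eqref{eq:trace},
\[
2D(K^\star\|K)=\ell(K^\star;S)-\ell(K;S)+\tr\bigl((K^\star-K)(S-\Sigma)\bigr)\le d\varepsilon^2+\delta d+2\delta d .
\]
Since $3\delta/2\le14t$, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:missing}]
Both sides are invariant under rescaling the variables. So we may assume $K^\star=I-A$, where $A\ge0$ has zero diagonal and off-diagonal entries $\rho_{ij}$. By the Perron--Frobenius theorem $\|A\|=\lambda_{\max}(A)<1$, so $\|K^\star\|\le2$.

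Let $M$ agree with $A$ on $E^\star\setminus E(K)$ and vanish elsewhere, and let $\sigma$ be the sum in the lemma. Then $0\le M\le A$, so $\|M\|\le1$. Moreover $\tr(KM)=0$ and $-\tr(K^\star M)=\|M\|_F^2=2\sigma$. The matrix $Y=-\frac18(K^\star)^{1/2}M(K^\star)^{1/2}$ thus satisfies
\[
\|Y\|\le\tfrac14,\qquad\tr Y=\sigma/4,\qquad\|Y\|_F^2\le\sigma/8 .
\]
Put $\Sigma'=\Sigma-M/8=\Sigma^{1/2}(I+Y)\Sigma^{1/2}\succ0$. As $\tr(K\Sigma')=\tr(K\Sigma)$,
\[
2D(K^\star\|K)=2D(\Sigma'^{-1}\|K)+\log\det(I+Y)\ge\tr Y-\|Y\|_F^2\ge\sigma/8 . \qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:construction}}

Fix a block sequence, assume \eqref{eq:regime}, and take $d$ sufficiently large. Put $\Lambda=10^4pt$, and note that $pt\ge d^{\alpha/2}/4\to\infty$. We first record what \eqref{eq:jeffreys} says about $\hG$ and $\hT$.

\begin{lemma}\label{lem:split}
On $\mathcal E$ the following hold.
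\begin{enumerate}
\item[(i)] Each of $\hG-\Gamma$ and $\hT-\Theta$ can be written as $R_1+R_2$ with $\|R_1\|_*\le\Lambda$ and $\|R_2\|_F^2\le\Lambda$.
\item[(ii)] Let $(u_h)$ and $(v_h)$ be two families, each consisting of pairwise orthogonal vectors of norm at most one. They may depend on the data. For $0<x\le1$, at most $6\Lambda/x^2$ indices $h$ satisfy $|u_h^\top(\hT-\Theta)v_h|>x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Marginalization does not increase KL divergence, so $D(\Theta\|\hT)$ and $D(\hT\|\Theta)$ are at most $11dt\le44pt$. Let $(A,B)$ be $(\Gamma,\hG)$ or $(\Theta,\hT)$, and let $y_i$ be the eigenvalues of $Y=A^{-1/2}BA^{-1/2}-I$. For $y>-1$ we have $y-\log(1+y)\ge\frac14\min(y^2,|y|)$. So \eqref{eq:kl} gives $\sum_i\min(y_i^2,|y_i|)\le352pt$. Split $Y=Y_1+Y_2$ spectrally, with $Y_1$ carrying the eigenvalues above one, and set $R_m=A^{1/2}Y_mA^{1/2}$. Since $\|A\|\le5$ and $25\cdot352<10^4$, this proves (i).

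For any choice of signs, $\|\sum_h\pm v_hu_h^\top\|\le1$, so $\sum_h|u_h^\top R_1v_h|\le\Lambda$. Bessel's inequality gives $\sum_h(u_h^\top R_2v_h)^2\le\Lambda$. The number of indices in (ii) is therefore at most $2\Lambda/x+4\Lambda/x^2$.
\end{proof}

\begin{lemma}[Averages over rectangles]\label{lem:rectangles}
Let $\theta=\sqrt\alpha\,t/7$. There is a random variable $\eta_d\ge0$, tending to zero in probability, such that on $\mathcal E$
\[
\one_A^\top\hG\,\one_B\ge\theta|A||B|-\eta_d\,tp^2\qquad\text{for all }A,B\subseteq V_0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: weights.}
Let $g_i\in\RR^n$ collect the observations of variable $i\in V_0$. Each $g_i$ has the standard Gaussian law $\mu$ on $\RR^n$, different blocks are independent, and $S_{ij}=g_i^\top g_j/n$. Let $w(x,y)$ be the density with respect to $\mu\otimes\mu$ of $n$ independent standard normal pairs with correlation $\theta$, and put $z=w-1$.

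The density of $\mathcal N(0,v)$ with respect to $\mathcal N(0,1)$ has fourth moment $v^{-3/2}(4-3v)^{-1/2}$ for $v<4/3$. Diagonalizing each pair gives variances $v=1\pm\theta$. Since $\theta\to0$,
\[
\int w^4\,d(\mu\otimes\mu)=(1-\theta^2)^{-3n/2}(1-9\theta^2)^{-n/2}\le e^{7n\theta^2}=d^{\alpha/7}.
\]
Hence $m_4:=\int z^4\,d(\mu\otimes\mu)\le2d^{\alpha/7}=o(N)$. Define $Z_{ij}=z(g_i,g_j)$ if $i,j$ lie in different blocks, and $Z_{ij}=0$ otherwise. Then
\begin{equation}\label{eq:Zfrob}
\EE\|Z\|_F\le p\,m_4^{1/4}=o\bigl(p\sqrt{pt}\bigr).
\end{equation}

\emph{Step 2: $\EE\|Z\|=o(p)$.}
We compare $Z$ with an integral operator, in the spirit of \citet{KG}. The operator $T$ on $L^2(\mu)$ with kernel $z$ annihilates constants. By Mehler's formula it multiplies Hermite polynomials of degree $m\ge1$ by $\theta^m$, so $\|T\|=\theta$.

Let $W$ be a random union of blocks, each included independently with probability $1/2$, and let $W'=V_0\setminus W$. Then $Z$ is four times the average over $W$ of the submatrix $Z_{WW'}$ padded with zeros. It thus suffices to bound $\EE\|Z_{WW'}\|$ uniformly over fixed $W$.

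For $j\in W'$ let $z_j=z(\cdot,g_j)\in L^2(\mu)$. The Gram matrix $G$ of these functions has the same norm as $\sum_{j\in W'}z_j\otimes z_j$. Each summand has mean $T^2$, and its squared Hilbert--Schmidt norm has expectation at most $m_4$ by Jensen's inequality. Grouping the summands into independent blocks bounds the Hilbert--Schmidt variance of the sum by $Ns^2m_4=p^2m_4/N$. Therefore
\[
\EE\|G\|\le p\theta^2+p\sqrt{m_4/N}.
\]
Let $a_i$, $i\in W$, be the rows of $Z_{WW'}$, written as column vectors. They satisfy $\EE\|a_i\|^4\le p^2m_4$. Conditionally on $(g_j)_{j\in W'}$, each $a_ia_i^\top$ has mean $G$, and different blocks are independent. The same grouping gives
\[
\EE\Bigl\|\sum_{i\in W}a_ia_i^\top-|W|\,G\Bigr\|_F^2\le Ns^2p^2m_4=p^4m_4/N .
\]
Hence $\EE\|Z_{WW'}\|^2\le p^2\bigl(\theta^2+2\sqrt{m_4/N}\bigr)=o(p^2)$.

\emph{Step 3: reweighting.}
With all sums taken over $A\times B$, write
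\[
\sum(\hG_{ij}-\theta)=\sum(1+Z_{ij})(\hG_{ij}-\theta)-\sum Z_{ij}(\hG_{ij}-\theta).
\]
In the first sum on the right, use $\hG_{ij}\ge0$ within blocks and $\hG_{ij}\ge S_{ij}$ between blocks. That sum is then at least
\[
-\theta ps-\sum_{i,j\text{ in different blocks}}w(g_i,g_j)\,|S_{ij}-\theta| .
\]
Under the law with density $w$, the variable $S_{ij}$ has mean $\theta$ and variance $(1+\theta^2)/n$. So the last display has expected absolute value at most $\theta p^2/N+p^2\sqrt{2/n}$. This is $o(tp^2)$ because $N\to\infty$ and $\log d\to\infty$.

For the second sum, note that $Z_{ij}\Gamma_{ij}=0$ for all $i,j$. By Lemma~\ref{lem:split}(i), on $\mathcal E$ its absolute value is at most
\[
\|Z\|(\Lambda+\theta p)+\|Z\|_F\sqrt\Lambda .
\]
This has expectation $o(tp^2)$ by Step~2 and \eqref{eq:Zfrob}. Neither bound depends on $A$ or $B$, so Markov's inequality completes the proof.
\end{proof}

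\begin{proof}[Proof of Proposition~\ref{prop:floor}]
We work on $\mathcal E$. The ratio $\kappa=\theta p/\Lambda$ depends only on $\alpha$. Put $a=\kappa\sqrt\zeta/48$ and $\gamma=a/\Lambda$, so that $\gamma\theta p=a\kappa$. Define
\[
P=\gamma(\hT+\gamma I)^{-1}=I-(I+\gamma\hG)^{-1},\qquad P_0=\gamma(\Theta+\gamma I)^{-1}.
\]
Both matrices have spectrum in $[0,1]$, and both are entrywise nonnegative because $\hT+\gamma I$ and $\Theta+\gamma I$ are $M$-matrices. Moreover, $P$ commutes with $\hG$, and $\hG-P\hG=P/\gamma\ge0$. It follows that
\begin{equation}\label{eq:smoothing}
\hG\ge\hG P\ge P\hG P .
\end{equation}
We show that most rows of $P$ are at least of order $1/p$ on a positive fraction of their entries.

Let $M=\hG-\Gamma$. By Lemma~\ref{lem:split}(i), $\|M\|_F\le2\Lambda$ and $\|\hG\|+\|\Gamma\|\le3\Lambda$, so $\|P\|+\|P_0\|\le3a$. The resolvent identity gives
\[
F:=P-P_0=\gamma(I-P)M(I-P_0).
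\]
Hence
\[
F\le P,\qquad\|F\|_F\le2a,\qquad\|F-\gamma M\|\le\gamma\|M\|\,(\|P\|+\|P_0\|)\le6a^2 .
\]
Let $U$ be the set of $i\in V_0$ satisfying the three conditions
\[
(M\one)_i\ge\frac{\theta p}2,\qquad|((F-\gamma M)\one)_i|\le\frac{a\kappa}4,\qquad\sum_jF_{ij}^2\le\frac{16a^2}{\zeta p}.
\]
If $A$ is the set where the first condition fails, Lemma~\ref{lem:rectangles} gives
\[
\tfrac12\theta p|A|\ge\one_A^\top M\one\ge\theta p|A|-\eta_dtp^2-5p .
\]
Since $\theta p\to\infty$, we get $|A|\le\zeta p/2$ whp. The second condition fails for at most $36a^4p/(a\kappa/4)^2=\zeta p/4$ indices, and the third for at most $\zeta p/4$. Thus $|U|\ge(1-\zeta)p$ whp.

For $i\in U$, the first two conditions give $(F\one)_i\ge a\kappa/4$. Let $A_i=\{j:F_{ij}\ge a\kappa/(8p)\}$. Then $\sum_{j\in A_i}F_{ij}\ge a\kappa/8$. The Cauchy--Schwarz inequality and the third condition give $|A_i|\ge\nu p$, where $\nu=\kappa^2\zeta/1024$. By \eqref{eq:smoothing} and Lemma~\ref{lem:rectangles}, for all $i,j\in U$,
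\[
\hG_{ij}\ge\Bigl(\frac{a\kappa}{8p}\Bigr)^2\one_{A_i}^\top\hG\,\one_{A_j}\ge\Bigl(\frac{a\kappa}8\Bigr)^2(\nu^2\theta-\eta_dt).
\]
Whp this is at least $c_0t$, where $c_0=(a\kappa\nu/8)^2\sqrt\alpha/14$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hubs}]
Work on $\mathcal E$, and take $c_0$ and $U$ from Proposition~\ref{prop:floor} applied with $\zeta/8$. Set $c_1=\min(c_0/1728,\,10^{-7}\zeta)$, and let $q=p/(b+1)$ be the number of hubs.

First discard the hubs with $|\mathcal L_h\cap U|<b/2$. There are at most $\zeta p/(4b)\le\zeta q/2$ of them. Next put $v_h=b^{-1/2}\one_{\mathcal L_h\cap U}$, and discard the hubs with
\[
|e_h^\top(\hT-\Theta)v_h|>\tfrac14\qquad\text{or}\qquad|\hT_{hh}-\Theta_{hh}|>1 .
\]
By Lemma~\ref{lem:split}(ii), their number is at most $102\Lambda=102\cdot10^4(b+1)tq$. This is at most $\zeta q/2$, because $(b+1)t\le2c_1$. Let $H$ be the set of remaining hubs.

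For $h\in H$ we have $-e_h^\top\Theta v_h\ge1/2$, and hence $-e_h^\top\hT v_h\ge1/4$. Also $\hT_{hh}\le6$. Therefore $\sum_{i\in\mathcal L_h\cap U}\beta_{hi}\ge\sqrt b/24$. For distinct $h,h'\in H$, apply \eqref{eq:regression} at $h$ and then at $h'$, dropping nonnegative terms:
\[
\hG_{hh'}\ge\sum_{i\in\mathcal L_h\cap U}\ \sum_{j\in\mathcal L_{h'}\cap U}\beta_{hi}\beta_{h'j}\hG_{ij}\ge\frac{c_0bt}{576}\ge3c_1bt .
\]
If $\Sigma_{hh'}\le c_1bt$, then \eqref{eq:entrywise} and $c_1b\ge9$ give $S_{hh'}\le2c_1bt<\hS_{hh'}$. So $\{h,h'\}\notin\hE$ by \eqref{eq:kkt}. Finally, in $N$ copies of $\mathcal H(k,b,r)$, the discarded hubs meet at most $\zeta Nk(k-1)=2\zeta N\binom k2$ hub edges.
\end{proof}

\subsection{Proofs of the lower bounds}

In each construction we take $N$ independent copies of one model and fill the remaining coordinates with independent standard normal variables. Unless stated otherwise, $N=\lfloor d/s\rfloor$ and $V_0$ is the union of the copies. We always have $s=O(1/t)$, so $N=\Omega(dt)$. Thus $N\ge d^{\alpha/3}$ and $p\ge d/4$ for large $d$, as a block sequence requires. We work on $\mathcal E$ throughout.

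\begin{proof}[Proof of Theorem~\ref{thm:forests}]
(a) Let $c_1=c_1(\alpha,1/4)$, $b=\lfloor c_1/t\rfloor$ and $r=c_1^2/2$, and use copies of the tree $\mathcal H(2,b,r)$. For large $d$ we have $b\ge9/c_1$, $r\le c_1bt$ and $s=2(b+1)\le1/t$, so $N\ge dt/2$. By Proposition~\ref{prop:hubs}, whp at least $N/2$ hub edges are absent from $\hE$. Each has partial correlation at least $r/10$, so Lemma~\ref{lem:missing} gives $\Dmin\ge Nr^2/3200$.

\smallskip
(b) Keep $b$, $r$ and $s$ from (a). Extend each hub $h$ to a path $h=h_0,h_1,\dots,h_b$, and attach its $i$th leaf to $h_i$ instead of $h$. Give the path edges correlation $\lambda\in(0,1)$, the leaf edges correlation $b^{-1/2}$, and the edge $\{h,h'\}$ between the two hubs correlation $r$. Take unit variances and let correlations multiply along paths. This is an \MTP{} Gaussian tree with maximum degree three and at most $2s$ vertices. Use $N=\lfloor d/(2s)\rfloor\ge dt/4$ copies, and let $V_0$ consist of the original hubs and the leaves.

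For fixed $d$, each block of $\Gamma$ tends to the covariance of $\mathcal H(2,b,r)$ as $\lambda\to1$. Our bounds on the spectrum, the hub--leaf precision entries and the hub partial correlation of that model were strict. We can therefore choose $\lambda=\lambda_d<1$ so that they hold for the marginal on $V_0$, and also $2(1-\lambda^b)\le t^2$. By Proposition~\ref{prop:hubs}, whp at least $N/2$ copies satisfy $\hS_{hh'}\ge3c_1bt$.

Consider such a copy. For $v=e_{h_i}-e_h$, \eqref{eq:kkt} and \eqref{eq:event} give $v^\top\hS v\le v^\top Sv\le2t^2$. The same holds on the other path, and all diagonal entries of $\hS$ are at most $2$. Two applications of the Cauchy--Schwarz inequality give, for $0\le i,j\le b$,
\[
\hS_{h_ih'_j}\ge\hS_{hh'}-4t>2c_1bt\ge r+9t\ge S_{h_ih'_j}.
\]
So $\hE$ contains no edge between the two paths.

Now let $K\succ0$ have $E(K)\subseteq\hE$, and let $C$ range over the connected components of the true graph. Fischer's inequality $\det K\le\prod_C\det K_{CC}$ gives
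\[
D(K^\star\|K)\ge\sum_CD(K^\star_{CC}\|K_{CC}).
\]
If $C$ is one of the copies above, then under $\mathcal N(0,(K_{CC})^{-1})$ its two paths are conditionally independent given its leaves. The marginal of this law on $C\cap V_0$ thus has precision entry zero at $(h,h')$. Marginalizing both laws to $C\cap V_0$ and applying Lemma~\ref{lem:missing} gives $D(K^\star_{CC}\|K_{CC})\ge r^2/1600$. Hence again $\Dmin\ge Nr^2/3200$.

\smallskip
(c) Fix an integer $b$ with $b^{\tau/3}\ge48^2$. Put $\omega=1/(4\sqrt b)$ and $C_b=384\cdot10^4\,b(b+1)$, and let $L$ be the largest integer with $16C_bb^Lt\le1$. With $c_0=c_0(\alpha,1/32)$, set
\[
r=\tfrac18c_0\,t\,b^L\,48^{-2L}.
\]
Since $tb^L\ge1/(16bC_b)$ and $48^{-2L}\ge b^{-L\tau/3}\ge t^{\tau/3}$, we have $r=\Omega(t^{\tau/3})$. For large $d$ we thus have $9t<r\le1/2$.

A block consists of two complete $b$-ary trees of depth $L$, with unit variances and edge correlations $\omega$, whose roots $h,h'$ are joined by an edge of correlation $r$. It has $s\le4b^L$ vertices and maximum degree $b+1$. Its precision matrix is $(I-Q)^\top\Psi^{-1}(I-Q)$. Here $Q_{vu}=\omega$ if $v$ is a child of $u$, and $Q_{vu}=0$ otherwise. The matrix $\Psi$ is block diagonal, consisting of the covariance of the two roots and an entry $1-\omega^2$ for every other vertex. Since $\|Q\|=1/4$ and the spectrum of $\Psi$ lies in $[1/2,3/2]$, the model is well conditioned. Moreover $\Theta_{uv}\le-\omega$ for each parent $u$ and child $v$, and $\rho_{hh'}\ge r/5$.

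Split the parent--child pairs into $b$ families according to the position of the child, and take the diagonal pairs as one more family. Apply Lemma~\ref{lem:split}(ii) to each family with $x=\omega/2$. The number of these entries at which $\hT$ and $\Theta$ differ by more than $\omega/2$ is at most
\[
24(b+1)\Lambda/\omega^2=C_bNst\le N/4 .
\]
Discard the blocks containing such an entry. Take $U$ from Proposition~\ref{prop:floor} with $\zeta=1/32$, and also discard the blocks with more than $b^L/2$ vertices outside $U$. There are at most $Ns/(16b^L)\le N/4$ of these.

At least $N/2$ blocks remain. In each of them, $\beta_{uv}\ge\omega/12$ for every parent $u$ and child $v$, and both trees have at least $b^L/2$ leaves in $U$. Iterating \eqref{eq:regression} down one tree and then down the other gives
\[
\hS_{hh'}\ge\Bigl(\frac\omega{12}\Bigr)^{2L}\Bigl(\frac{b^L}2\Bigr)^2c_0t=2r>r+9t\ge S_{hh'} .
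\]
So whp at least $N/2$ root edges are absent from $\hE$. Lemma~\ref{lem:missing} gives $\Dmin\ge Nr^2/800=\Omega(d\,t^{1+2\tau/3})$, which exceeds $d\,t^{1+\tau}$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recall}]
(a) Let $c_1=c_1(\alpha,1/4)$, and suppose $t\le\rho\le c_1^2/20$. Use copies of $\mathcal H(k,b,r)$ with
\[
r=10\rho,\qquad k=\lfloor1/r\rfloor,\qquad b=\lceil r/(c_1t)\rceil .
\]
Then $9/c_1\le b\le c_1/t$, $r\le c_1bt$ and $s\le3/(c_1t)$, so $N\ge c_1dt/6$. Every hub edge has partial correlation at least $\rho$. By Proposition~\ref{prop:hubs}, whp the number of hub edges absent from $\hE$ is at least
\[
\frac N2\binom k2\ge\frac N{32r^2}\ge\frac{c_1}{19200}\cdot\frac{dt}{\rho^2}.
\]
This proves the claim with $c=c_1^2/20$.

\smallskip
(b) Let $c_1=c_1(\alpha,\zeta/4)$, and use copies of $\mathcal H(k,b,r)$ with
\[
b=\lceil t^{-1/2}\rceil,\qquad k=\lceil4b/\zeta\rceil+1,\qquad r=\min(1/k,\,c_1bt).
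\]
Then $r\asymp\sqrt t$ and $s\asymp1/t$. The maximum degree is $b+k-1=O(t^{-1/2})$, and $|E^\star|=N(kb+\binom k2)\asymp d$. Every edge has partial correlation at least $\min(r/10,\,b^{-1/2}/5)=\Omega(\sqrt t)$.

For large $d$, Proposition~\ref{prop:hubs} applies, so whp $\hE$ contains at most a fraction $\zeta/2$ of the hub edges. The ratio of the number of leaf edges to the number of hub edges is $2b/(k-1)\le\zeta/2$. Hence $|\hE\cap E^\star|\le\zeta|E^\star|$ whp.

It remains to recover $E^\star$ from $S$. A hub and one of its leaves have correlation $b^{-1/2}\asymp t^{1/4}$, and every other pair has correlation at most $\max(1/b,r)=O(\sqrt t)$. By \eqref{eq:entrywise}, for large $d$ the pairs with $S_{ij}>t^{1/3}$ are exactly the leaf edges. They form disjoint stars, whose centers are the hubs. Two hubs have correlation $r\asymp\sqrt t$ if they are adjacent, and zero otherwise. So the pairs of hubs with $S_{hh'}>t^{2/3}$ are exactly the hub edges.
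\end{proof}

\end{document}
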